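\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm,times,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\en}{\operatorname{end}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tup}{t_{\mathrm{up}}}

\begin{document}

\title{A Dichotomy for Dynamic Graph Regression\\ on Propagation Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known sublinear algorithms for dynamic graph regression require that an edge update changes only a constant number of rows of the matrix embedding. Embeddings based on random walks and graph convolutions violate this requirement. They have the form $g(\bm N)\bm X$, where $\bm N$ is the normalized adjacency matrix, $g$ is an analytic filter and $\bm X$ holds $d$ features per node. One update can change all $n$ of their rows.

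We determine exactly which filters admit constant update time. A $(1+\epsilon)$-approximate least squares solution can be maintained in expected time independent of $n$ if and only if $g$ is a rational function of degree at most one. This includes personalized PageRank, for which we obtain update time $O(d^4/\epsilon+d^3/\epsilon^{3/2})$ on graphs of arbitrary degrees. For mean aggregation with the degree-weighted loss, the threshold is degree two. For every other filter we prove an unconditional cell-probe lower bound of $\Omega(\log n/\log\log n)$, even for $d=2$ and approximation ratio $n^{0.49}$. We also show that update time $n^{1-\Omega(1)}$ for any such filter would give a truly subcubic algorithm for online vector-matrix-vector multiplication over the integers.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In {\em graph regression}, each of the $n$ nodes of a graph carries a measured value, and we want to predict it by a linear function of an embedding of the node. If $\bm M$ is the $n\times d$ matrix embedding and $\bm b$ is the vector of measured values, the task is to minimize
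\[
\|\bm M\bm w-\bm b\|_2 .
\]
For example, the nodes may be the users of a social network, $\bm b$ may record their activity, and a row of $\bm M$ may summarize the attributes of the users nearby.

Chehreghani~\cite{C1} studied this problem for {\em dynamic graphs} and updated the exact solution in $O(nd)$ time. He then used sketching to update a $(1+\epsilon)$-approximate solution in time independent of $n$~\cite{C2}. The latter result needs an {\em update-efficient} embedding, in which an edge update changes a constant number of rows. In that case the normal equations themselves change by a matrix of constant rank.

The embeddings that motivate the problem come from random walks and graph neural networks, and they behave differently. They propagate a feature matrix $\bm X$ over the graph, giving $\bm M=g(\bm N)\bm X$ for a {\em filter} $g$ and the normalized adjacency matrix $\bm N$. Standard choices are $k$-hop convolution~\cite{SGC}, personalized PageRank~\cite{APPNP} and the heat kernel~\cite{GDC}. Here a single edge can affect every row, so a sublinear algorithm cannot keep $\bm M$ up to date. For which filters can it still keep the regression solution up to date?

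We answer this question for every analytic filter. Write $\Sym(g)$ for the problem above, and $\Mean(g)$ for its version with the random walk matrix and the degree-weighted loss. Let $\deg g$ be the degree of $g$ as a rational function, or $\infty$ if $g$ is not rational.

\begin{itemize}
\item (Theorem~\ref{thm:upper}.) For $\Sym(g)$ with $\deg g\le1$, and for $\Mean(g)$ with $\deg g\le2$, we maintain a $(1+\epsilon)$-approximate solution in expected time $(d/\epsilon)^{O(1)}$ per update. We make no assumption on the degrees, on the rank or conditioning of $\bm M$, or on the size of the optimal loss.
\item (Theorem~\ref{thm:cell} and Corollary~\ref{cor:dichotomy}.) In all other cases the update time is $\Omega(\log n/\log\log n)$ in the cell-probe model, even for $d=2$ and approximation ratio $n^{0.49}$. So the classification of constant update time is unconditional.
\item (Theorem~\ref{thm:omv}.) In these other cases, update time $O(n^{1-c})$ would allow $k$ online products $\bm u^*\bm C\bm v$ with a $k\times k$ zero-one matrix to be computed over the integers in time $\tilde O(k^{3-c})$. In particular, under the OMv conjecture the update time is $n^{1-o(1)}$.
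\end{itemize}

\begin{center}
\begin{tabular}{llcc}
\hline
embedding & $g(\lambda)$ & $\Sym(g)$ & $\Mean(g)$\\
\hline
one hop & $\lambda$ & $O(1)$ & $O(1)$\\
personalized PageRank & $\alpha/(1-(1-\alpha)\lambda)$ & $O(1)$ & $O(1)$\\
two hops & $\lambda^2$ & hard & $O(1)$\\
$k\ge3$ hops & $\lambda^k$ & hard & hard\\
heat kernel & $e^{s(\lambda-1)}$, $s>0$ & hard & hard\\
\hline
\end{tabular}
\end{center}

Locality is therefore not what makes an embedding easy. Personalized PageRank sums over walks of all lengths and is easy, while its truncation after three hops is hard.

Section~\ref{sec:preliminaries} defines the problems, Section~\ref{sec:relatedwork} reviews earlier work, and Section~\ref{sec:tools} collects known tools. The algorithm is in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:discussion} treats exact solutions and regularization, and Section~\ref{sec:conclusion} concludes.

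\section{Preliminaries}
\label{sec:preliminaries}

Vectors and matrices are set in bold, $\bm A^*$ is the transpose of $\bm A$, and $\bm e_i$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms. The notation $\tilde O$ hides polylogarithmic factors.

The graph is undirected and unweighted, with $n$ nodes, $m$ edges and no parallel edges. As is usual for graph convolutions, each node has a permanent self-loop. Let $\bm A$ be the adjacency matrix, with ones on the diagonal. Let $\delta_i\ge1$ be its $i$th row sum and $\bm D=\operatorname{diag}(\delta_i)$. Put
\[
\bm P=\bm D^{-1}\bm A,\qquad \bm N=\bm D^{-1/2}\bm A\bm D^{-1/2}.
\]
The matrix $\bm N$ is symmetric with $\|\bm N\|\le1$, and for all $j\ge0$,
\begin{equation}
\label{eq:reversible}
(\bm N^j)_{il}=\sqrt{\delta_i/\delta_l}\,(\bm P^j)_{il},\qquad \sum_i\delta_i(\bm P^j)_{il}=\delta_l .
\end{equation}

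A {\em filter} is a fixed real function $g$ that is analytic in a neighborhood of $[-1,1]$. We assume that it can be evaluated to accuracy $1/n$ in time $n^{O(1)}$. If $g=p/q$ for coprime polynomials $p,q$, then $\deg g=\max(\deg p,\deg q)$, and $q$ has no zero in $[-1,1]$. Hidden constants may depend on $g$.

\begin{definition}
\label{def:problem}
Given $\bm X\in\mathbb R^{n\times d}$ and $\bm b\in\mathbb R^n$, the two problems have the losses
\begin{align*}
\Sym(g):&\quad \loss(\bm w)=\|g(\bm N)\bm X\bm w-\bm b\|,\\
\Mean(g):&\quad \loss(\bm w)=\|\bm D^{1/2}(g(\bm P)\bm X\bm w-\bm b)\|.
\end{align*}
A vector $\bm w$ is a {\em $\rho$-approximate solution} if
\[
\loss(\bm w)\le\rho\cdot\loss(\bm w')+\eta(1+\|\bm w'\|)\quad\text{for all }\bm w'.
\]
An algorithm {\em maintains} such a solution if it outputs a vector after each edge insertion or deletion and, for every fixed update sequence, each output is $\rho$-approximate with probability at least $2/3$.
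\end{definition}

The term with $\eta$ only accounts for rounding. With exact real arithmetic our algorithm achieves $\eta=0$. On a word RAM with $O(\log n)$-bit words, the entries of $\bm X$ and $\bm b$ are integers of magnitude $n^{O(1)}$, and it achieves $\eta=n^{-c}$ for any desired constant $c$. Our lower bounds hold even for $\eta=1$.

Our upper bounds are on the expected time of each single update. Our lower bounds allow amortization: an algorithm has {\em amortized time} $\tup$ if, after preprocessing, every fixed sequence of $s$ updates costs at most $(s+n^2)\tup$ in expectation.

\section{Related work}
\label{sec:relatedwork}

The closest work is~\cite{C2}, whose \textsf{CountSketch} algorithm takes $O(d^3\epsilon^{-2}\log^6(d/\epsilon))$ time per update for update-efficient embeddings. Jiang, Peng and Weinstein~\cite{JPW} studied least squares under row updates. They proved a lower bound of $d^{2-o(1)}$ against adaptive adversaries under the OMv conjecture. Their hardness comes from the dimension, while ours holds for $d=2$. Implicitly given design matrices have been sketched for database joins~\cite{JSWY} and dynamic tensor products~\cite{RSZ}. Ma and Leng~\cite{ML} study the statistics of least squares on propagated features in static networks.

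Another line of work maintains the embedding itself. Zhang, Lofgren and Goel~\cite{ZLG} and Zheng et al.~\cite{Instant} do so for PageRank propagation by local push operations. Banihashem et al.~\cite{BHJLM} obtain amortized time $O(1/\epsilon)$ for a degree-normalized additive error $\epsilon$, also with nonlinear activations. They maintain the exact linear embedding in time $O(n^{1.5275})$. A fixed additive error in $\bm M$ gives no approximation ratio for regression, since the optimal loss can be much smaller than this error. We know of no earlier sublinear algorithm with a relative guarantee for regression on PageRank embeddings.

Dynamic random walks go back to Bahmani, Chowdhury and Goel~\cite{BCG}. Their low cost in undirected graphs is used in~\cite{ZLG,DGGP,JLMOS,PSYZ}. We combine them with the random sign sketch of Alon, Matias and Szegedy~\cite{AMS}. Walks were used to estimate spectral moments in~\cite{CKSV}, and charging a pair of nodes to the one of smaller degree is familiar from subgraph listing~\cite{CN}.

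The OMv conjecture is due to Henzinger et al.~\cite{HKNS}. They show that it rules out answering $k$ online Boolean queries $\bm u^*\bm C\bm v$ to a $k\times k$ matrix in time $O(k^{3-c})$, even after polynomial preprocessing. Alman and Vassilevska Williams~\cite{AV} recently refuted several related conjectures, including hinted variants of OMv for some parameters. We therefore base the dichotomy on an unconditional bound, and state the polynomial bound as a reduction from the integer problem, which is at least as hard as the Boolean one. The unconditional bound uses cell sampling~\cite{PTW,Larsen}. We simulate negative edge weights by two-fold lifts, as in~\cite{BL}.

\section{Random walks and sketching}
\label{sec:tools}

The procedure in the first lemma is standard; see for instance~\cite[Section~3.1]{PSYZ}. We need a degree-weighted bound on the walks that it changes.

\begin{lemma}
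\label{lem:walks}
Let $L\ge1$ and $0\le j\le L$. In expected time $O(L^2)$ per update, one can maintain a walk of length $j$ from each node so that, at every time, these are independent random walks of the current graph. If $I$ is the set of nodes whose walks are changed by an update, then $\E\sum_{i\in I}\delta_i=O(L)$.
\end{lemma}
\begin{proof}
When $\{u,v\}$ is inserted, mark each step that leaves $u$ with probability $1/(\delta_u+1)$, and likewise for $v$. In each walk, send the first marked step along the new edge and redraw the rest. When $\{u,v\}$ is deleted, mark the steps that use it, and redraw each walk starting with its first marked step. In both cases every step is uniform in the new graph given the preceding steps, and different walks remain independent.

In terms of the old graph, step $s+1$ of the walk from $i$ is marked with probability at most $(\bm P^s)_{iu}/\delta_u+(\bm P^s)_{iv}/\delta_v$. Multiplying by $\delta_i$ and summing over $i$ and $s<j$ gives at most $2L$, by Equation~\ref{eq:reversible}. An update at most doubles a degree, so the last claim follows. The expected number of marks is also at most $2L$. We store the steps in an array per node and a list per edge, and find the marks by geometric jumps, each in expected constant time~\cite{BF}. Redrawing a walk takes $O(L)$ time.
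\end{proof}

The second lemma is the usual sketch-and-solve argument~\cite{Sarlos}. We use the same letter for a quadratic form and its symmetric bilinear form.

\begin{lemma}
\label{lem:solve}
Let $F\ge0$ and $Q$ be quadratic forms on $\mathbb R^{d+1}$ with $|Q-F|\le\gamma F$, where $\gamma\le1/2$. Let $\bm z^\circ$ and $\hat{\bm z}$ minimize $F$ and $Q$, respectively, over the vectors $(\bm w,-1)$. Then $F(\hat{\bm z})\le(1+4\gamma^2)F(\bm z^\circ)$.
\end{lemma}
\begin{proof}
Let $\bm s=\hat{\bm z}-\bm z^\circ$. Optimality gives $F(\bm s,\bm z^\circ)=Q(\bm s,\hat{\bm z})=0$. Hence
\[
(1-\gamma)F(\bm s)\le Q(\bm s)=(F-Q)(\bm s,\bm z^\circ)\le\gamma\sqrt{F(\bm s)F(\bm z^\circ)},
\]
where the last step follows by polarization. Finally, $F(\hat{\bm z})=F(\bm z^\circ)+F(\bm s)$.
\end{proof}

We also use three standard facts.
\begin{itemize}
\item[(F1)] For a vector $\bm\xi$ of independent random signs, $\E(\bm\xi^*\bm x)(\bm\xi^*\bm y)=\bm x^*\bm y$ and $\E(\bm\xi^*\bm x)^2(\bm\xi^*\bm y)^2\le3\|\bm x\|^2\|\bm y\|^2$~\cite{AMS}.
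\item[(F2)] An $\ell\times\ell$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt\ell)$ with probability at least $1/2$~\cite[Theorem~4.4.5]{Vershynin}.
\item[(F3)] For a function analytic near $[-1,1]$, the Chebyshev interpolant of degree $L$ has uniform error $e^{-\Omega(L)}$, and the same holds for each fixed derivative~\cite{Trefethen}. Its monomial coefficients have size $e^{O(L)}$.
\end{itemize}

\section{Dynamic graph regression for filters of low degree}
\label{sec:upper}

If $g=p/q$, the residual of $\Sym(g)$ is $q(\bm N)^{-1}(p(\bm N)\bm X\bm w-q(\bm N)\bm b)$. The first factor is well conditioned, so we may approximate it. All cancellation takes place in the second factor, which we represent exactly in the following way.

\begin{definition}
\label{def:implicit}
An $n\times d$ matrix $\bm R$ is {\em implicitly update-efficient} if
\[
\bm R=\bm D^{-1/2}\bm Y,\qquad \bm Y=\bm A\bm V+\bm Z,
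\]
where each edge update changes $O(1)$ rows of $\bm V$ and $\bm Z$, and the new rows can be computed deterministically in $O(d)$ time.
\end{definition}

One update may change every row of $\bm R$, and evaluating row $i$ directly takes time proportional to $\delta_i$. We will still estimate $\bm R^*\bm N^j\bm R$ in time independent of $n$.

\subsection{The sketch}

Let $\zeta\le1/4$ be a power of two. Let $\tilde\delta_i$ be approximate degrees with $|\tilde\delta_i-\delta_i|\le\zeta\delta_i$. Define $\omega(i,l)$ to be $2$, $1$ or $0$ according to whether $\tilde\delta_i$ is smaller than, equal to or larger than $\tilde\delta_l$. Thus $\omega(i,l)+\omega(l,i)=2$.

Take independent random signs $\xi_l$. Take one random walk of length $j$ from each node $i$, and call its last node $\en(i)$. The sketch consists of the two vectors
\begin{equation}
\label{eq:sketch}
a_l=\xi_l/\sqrt{\tilde\delta_l},\qquad c_i=\omega(i,\en(i))\,a_{\en(i)} .
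\end{equation}
Walks that end at a node of smaller approximate degree are discarded. This keeps the variance bounded when the degrees are uneven.

\begin{lemma}
\label{lem:moments}
For $\bm r,\bm r'\in\mathbb R^n$ let $S(\bm r,\bm r')=(\bm a^*\bm D^{1/2}\bm r)(\bm c^*\bm D^{1/2}\bm r')$. Then
\[
|\E S(\bm r,\bm r)-\bm r^*\bm N^j\bm r|\le2\zeta\|\bm r\|^2,\qquad
\E S(\bm r,\bm r')^2\le96\|\bm r\|^2\|\bm r'\|^2 .
\]
\end{lemma}
\begin{proof}
We have $S(\bm r,\bm r')=(\bm\xi^*\bm x)(\bm\xi^*\bm y)$, where
\[
x_l=\sqrt{\delta_l/\tilde\delta_l}\;r_l,\qquad
y_l=\sum_{i:\,\en(i)=l}\omega(i,l)\sqrt{\delta_i/\tilde\delta_l}\;r'_i .
\]
By Equation~\ref{eq:reversible},
\begin{equation}
\label{eq:mean}
\E y_l=\sqrt{\delta_l/\tilde\delta_l}\,\sum_i\omega(i,l)(\bm N^j)_{il}\,r'_i .
\end{equation}
So (F1) gives $\E S(\bm r,\bm r)=\sum_{i,l}(\delta_l/\tilde\delta_l)\,\omega(i,l)(\bm N^j)_{il}r_ir_l$. Without the factors $\delta_l/\tilde\delta_l$, this sum equals $\bm r^*\bm N^j\bm r$ by symmetry. These factors are within $2\zeta$ of $1$, so they change the sum by at most $2\zeta|\bm r|^*\bm N^j|\bm r|\le2\zeta\|\bm r\|^2$.

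For the second moment, $\|\bm x\|^2\le2\|\bm r\|^2$. Equation~\ref{eq:mean} gives $\|\E\bm y\|^2\le8\|\bm N^j|\bm r'|\|^2\le8\|\bm r'\|^2$. The vector $\bm y$ is a sum of independent vectors, one for each walk. Since $\omega(i,l)\ne0$ implies $\tilde\delta_l\ge\tilde\delta_i\ge\delta_i/2$, the $i$th of them has squared norm at most $8(r_i')^2$. Hence $\E\|\bm y\|^2\le16\|\bm r'\|^2$, and (F1) completes the proof.
\end{proof}

\subsection{The update algorithm}

\begin{theorem}
\label{thm:form}
Let $\bm R$ be an implicitly update-efficient $n\times d$ matrix. Let $h(\lambda)=\sum_{j=0}^Lh_j\lambda^j$, $H=\sum_j|h_j|$ and $\gamma\in(0,1)$. One can maintain a symmetric $d\times d$ matrix $\bm Q$ such that at each time, with probability at least $9/10$,
\[
|\bm z^*\bm Q\bm z-\bm z^*\bm R^*h(\bm N)\bm R\bm z|\le\gamma H\|\bm R\bm z\|^2\quad\text{for all }\bm z .
\]
Each update takes expected time $O\big(d^2\gamma^{-2}(d^2+d/\gamma+L^2)\big)$.
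\end{theorem}
\begin{proof}
{\em Approximate degrees.} Choose $\zeta\in(\gamma/8,\gamma/4]$, and draw one uniform number $\theta\in[0,1)$ with $\lceil\log_2n\rceil$ bits. Put
\[
s_i=\max\{1,\zeta2^{\lfloor\log_2\delta_i\rfloor}\},\qquad\tilde\delta_i=s_i\lfloor\delta_i/s_i+\theta\rfloor .
\]
Then $|\tilde\delta_i-\delta_i|\le\zeta\delta_i$. A power of two is rounded to itself under both adjacent step sizes. Therefore, when $\delta_i$ changes by one, $\tilde\delta_i$ changes with probability $O(1/s_i)=O(1/(\zeta\delta_i))$.

{\em The estimator.} Keep $K=\lceil3840d^2/\gamma^2\rceil$ sketches, independent given $\theta$. Each sketch picks its length $j$ once, with probability $|h_j|/H$, and maintains its walks by Lemma~\ref{lem:walks}. Let $\bm Q$ be the symmetric part of the average of the matrices
\[
H\sign(h_j)\,(\bm Y^*\bm a)(\bm Y^*\bm c)^* .
\]
Then $\bm z^*\bm Q\bm z=\bar S(\bm R\bm z,\bm R\bm z)$, where $\bar S$ is the average of the bilinear forms $H\sign(h_j)S$.

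Condition on $\theta$. By Lemma~\ref{lem:moments}, $\E\bar S(\bm r,\bm r)$ is within $\gamma H\|\bm r\|^2/2$ of $\bm r^*h(\bm N)\bm r$. In an orthonormal basis of the column space of $\bm R$, the matrix of $\bar S-\E\bar S$ has expected squared Frobenius norm at most $96H^2d^2/K$. By Markov's inequality, its norm is at most $\gamma H/2$ with probability at least $9/10$. This proves the error bound.

{\em Update time.} For each sketch we store $\bm A\bm a$ and
\[
\bm Y^*\bm a=\bm V^*(\bm A\bm a)+\bm Z^*\bm a,
\]
and the same two vectors for $\bm c$. Changing an entry of $\bm A$, or a row of $\bm V$ or $\bm Z$, costs $O(d)$. Changing $a_i$ or $c_i$ costs $O(d\delta_i)$. By Equation~\ref{eq:sketch}, the latter happens for two reasons.
\begin{itemize}
\item The walk from $i$ changes. This affects only $c_i$. By Lemma~\ref{lem:walks}, the expected total cost is $O(dL+L^2)$.
\item The value $\tilde\delta_l$ changes at an endpoint $l$ of the updated edge. This affects $a_l$, $c_l$ and all $c_i$ with $\en(i)=l$, and we keep a list of these $i$. The event depends only on $\theta$, so it is independent of the walks. Given the event, the expected cost is $O(d)\cdot(\delta_l+\sum_i\delta_i(\bm P^j)_{il})=O(d\delta_l)$. Multiplying by its probability gives $O(d/\zeta)$.
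\end{itemize}
Finally, recomputing $\bm Q$ takes $O(d^2)$ time per sketch.
\end{proof}

\subsection{From the sketch to the regression solution}

\begin{theorem}
\label{thm:upper}
Let $\epsilon\in(0,1)$. For $\Sym(g)$ with $\deg g\le1$, and for $\Mean(g)$ with $\deg g\le2$, a $(1+\epsilon)$-approximate solution can be maintained with $(d/\epsilon)^{O(1)}$ expected operations per update. If $\deg g\le1$, the bound is $O(d^4/\epsilon+d^3/\epsilon^{3/2})$. For constant $d$ and $\epsilon$, the algorithm runs on a word RAM with $O(1)$ expected update time and $\tilde O(n+m)$ preprocessing time.
\end{theorem}
\begin{proof}
Write $g=p/q$, where $p$ and $q$ have coefficients $p_i$ and $q_i$. Put $\bm C_i=[\,p_i\bm X,\;q_i\bm b\,]$ and $\bm z=(\bm w,-1)$. In both problems $\loss(\bm w)=\|q(\bm N)^{-1}\bm R\bm z\|$ for an implicitly update-efficient matrix $\bm R$ with $d+1$ columns:
\begin{itemize}
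\item For $\Sym(g)$ we have $\bm R=\bm C_0+\bm N\bm C_1$. Take $\bm V=\bm D^{-1/2}\bm C_1$ and $\bm Z=\bm D^{1/2}\bm C_0$.
\item For $\Mean(g)$ we have $\bm R=\bm D^{1/2}(\bm C_0+\bm P\bm C_1+\bm P^2\bm C_2)$. Take $\bm V=\bm C_1+\bm D^{-1}\bm A\bm C_2$ and $\bm Z=\bm D\bm C_0$, and store $\bm A\bm X$ and $\bm A\bm b$.
\end{itemize}
In each case, an edge update changes only the rows of $\bm V$ and $\bm Z$ at its two endpoints.

Let $F(\bm z)=\|q(\bm N)^{-1}\bm R\bm z\|^2$, $\gamma_0=\sqrt\epsilon/2$ and $\kappa=\min_{[-1,1]}q^{-2}>0$. Then $F(\bm z)\ge\kappa\|\bm R\bm z\|^2$. By (F3), some polynomial $h$ is within $\kappa\gamma_0/2$ of $q^{-2}$ on $[-1,1]$ and has $L=O(\log(2/\epsilon))$ and $H=(2/\epsilon)^{O(1)}$. If $\deg q\le1$, the power series of $q^{-2}$ has radius of convergence greater than $1$, and truncating it gives $H=O(1)$.

Apply Theorem~\ref{thm:form} with $\gamma=\kappa\gamma_0/(2H)$. The resulting form satisfies $|Q-F|\le\gamma_0F$ with probability at least $9/10$. We minimize it in $O(d^3)$ operations, and output zero if it has no minimum. Lemma~\ref{lem:solve} gives the approximation ratio, and Theorem~\ref{thm:form} gives the time bounds.

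On a word RAM, take $h$ with rational coefficients. Round the entries of $\bm a$, $\bm V$ and $\bm Z$ to $O(\log n)$ bits, using a precomputed table of square roots. All stored sums are kept exactly in terms of the rounded entries, so errors do not accumulate. The computed matrix $\hat{\bm Q}$ satisfies $\|\hat{\bm Q}-\bm Q\|\le\eta'$, where $\eta'$ is any inverse polynomial we choose. Apply Lemma~\ref{lem:solve} to the forms $F(\bm z)+(\eta'/\gamma_0)\|\bm z\|^2$ and $\bm z^*\hat{\bm Q}\bm z+(\eta'/\gamma_0)\|\bm z\|^2$, and minimize the latter in exact rational arithmetic. This meets Definition~\ref{def:problem} with $\eta=\sqrt{2\eta'/\gamma_0}$.
\end{proof}

\section{Lower bounds for all other filters}
\label{sec:lower}

Call $\Sym(g)$ {\em hard} if $\deg g\ge2$, and $\Mean(g)$ {\em hard} if $\deg g\ge3$. We first show that an approximate solution of a hard problem reveals the value $\bm u^*\bm W\bm v$, for any integer matrix $\bm W$ with orthogonal columns of equal length. Both lower bounds then follow by choosing $\bm W$.

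\subsection{Encoding a bilinear form}

Fix an integer $a\ge1$. A {\em template} on an index set $I$ consists of a symmetric integer matrix $\bm B$, with zero diagonal and $|B_{ij}|\le a$, and of integers $\delta_i\ge2+\sum_j|B_{ij}|$. Its {\em operator} is the matrix $\bm T$ with $T_{ij}=B_{ij}/\sqrt{\delta_i\delta_j}$.

\begin{lemma}
\label{lem:template}
A template with all $\delta_i\le\Delta+1$ defines a graph with $2a$ nodes of degree $\delta_i$ for each $i\in I$, and $\Delta+1$ padding nodes. There is a linear isometry $\bm J$, depending only on $I$, $a$ and $\Delta$, such that $\bm N\bm J=\bm J\bm T$ and every vector $\bm J\bm x$ vanishes on the padding nodes. Changing one entry of $\bm B$, or changing one $\delta_i$ by one, changes $O(a^2)$ edges.
\end{lemma}
\begin{proof}
Create nodes $(i,\varsigma,z)$ for $i\in I$, $\varsigma=\pm1$ and $z\in\mathbb Z_a$. For $i<j$ and $0\le s<|B_{ij}|$, join $(i,\varsigma,z)$ to $(j,\varsigma\sign B_{ij},z+s)$. Join $(i,1,z)$ to $(i,-1,z)$, and join both to the first $\delta_i-2-\sum_j|B_{ij}|$ padding nodes. With the self-loops, the degrees are as claimed.

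Let $\bm J\bm x$ take the value $\varsigma x_i/\sqrt{2a}$ at $(i,\varsigma,z)$. In $\bm A\bm J\bm x$, the self-loop at $(i,\varsigma,z)$ cancels the edge to $(i,-\varsigma,z)$, and the contributions to a padding node cancel in pairs. So $\bm A\bm J=\bm J\bm B$, which gives $\bm N\bm J=\bm J\bm T$. The last claim is immediate from the construction.
\end{proof}

For the rest of this subsection, $\bm W$ is an $r\times k$ integer matrix with entries in $[-a,a]$ and $\bm W^*\bm W=\sigma\bm I$, where $\sigma\ge1$. The integer $\Delta\ge100a(r+k)$ is larger than a constant depending on $g$. The changing inputs are $\bm u\in\{-a,\dots,a\}^r$ and $\bm v\in\{\pm1\}^k$, and we put
\[
\tau=\bm u^*\bm W\bm v,\qquad\beta=\|\bm u\|/\Delta .
\]

Our templates share the following part. There is one {\em row index} for each row of $\bm W$, and we regard $\bm W\bm v$ as a vector on these indices. There are two stars, each with a center joined to $\Lambda\le3\Delta/4$ leaves by entries $1$. The center $t$ of the first star is joined to row index $i$ by the entry $u_i$. The second star is joined to nothing else. Leaves have $\delta_i=3$, and all other indices have $\delta_i=\Delta$ unless stated otherwise. Let $\mu=\sqrt{\Lambda/(3\Delta)}$.

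The next lemma finds fixed features $\bm x$ and measured values $\bm y$ whose misfit is proportional to $\tau$. It is the step that uses the degree of $g$.

\begin{lemma}
\label{lem:fit}
Let $\deg g\ge2$. One can add $O(k)$ indices to the shared part, and choose $\Lambda$, vectors $\bm x,\bm y$ and a function $\varphi$ independently of $\bm u$ and $\bm v$, so that
\begin{equation}
\label{eq:fit}
g(\bm T)\bm x-\bm y=\tau\,\varphi(\bm T)\bm e_t .
\end{equation}
The vectors $\bm x,\bm y$ have norm $\Delta^{O(1)}$ and vanish on the stars. We have $|\varphi|,|\varphi'|=O(1)$ on $[-1,1]$, and $|\varphi(\mu)|,|g(\mu)|,|g(-\mu)|=\Omega(1)$. If $\deg g\ge3$, the numbers $\delta_i$ do not depend on $\bm u$ or $\bm v$.
\end{lemma}
\begin{proof}
Let $\mathcal O=\{\lambda\in(0,1/2):g(\lambda)g(-\lambda)\ne0\}$. Since $g$ is analytic and nonzero, $\mathcal O$ misses only finitely many points of $(0,1/2)$. In each case below we pick $\mu_0$ from a fixed finite subset of $\mathcal O$ so that $|\varphi(\mu_0)|=\Omega(1)$. We then set $\Lambda=\lfloor3\Delta\mu_0^2\rfloor$. As $\mu=\mu_0-O(1/\Delta)$, the three lower bounds follow.

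\medskip\noindent{\em Case 1: $\deg g\ge3$.}
Add a path on three indices $1,2,3$ with entries $1$, and add $k$ {\em column indices}. Join column index $j$ to row index $i$ by $W_{ij}$, and to path index $3$ by $v_j$. Regard $\bm v$ as a vector on the column indices. Then $\Delta\bm T$ maps
\begin{gather*}
\bm e_1\mapsto\bm e_2,\qquad\bm e_2\mapsto\bm e_1+\bm e_3,\qquad\bm e_3\mapsto\bm e_2+\bm v,\\
\bm v\mapsto k\bm e_3+\bm W\bm v,\qquad\bm W\bm v\mapsto\sigma\bm v+\tau\bm e_t .
\end{gather*}
Eliminating $\bm e_2,\bm e_3,\bm v$ and $\bm W\bm v$ in turn gives
\begin{equation}
\label{eq:chi}
\chi(\bm T)\bm e_1=\frac{\tau}{\Delta^5}\bm e_t,\qquad
\chi(\lambda)=\lambda^5-\frac{2+k+\sigma}{\Delta^2}\lambda^3+\frac{k+2\sigma}{\Delta^4}\lambda .
\end{equation}
We have $(2+k+\sigma)^2-4(k+2\sigma)=k^2+2k\sigma+(\sigma-2)^2>0$ and $2+k+\sigma\le\Delta^2$. So $\chi$ has five distinct roots in $[-1,1]$.

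Pairs $(p,q)$ of polynomials of degree at most two form a space of dimension six. Hence there is a pair, with largest coefficient of absolute value $1$, such that $\psi=qg-p$ vanishes at these five roots. Put
\[
\varphi=\psi/\chi,\qquad\bm x=\Delta^5q(\bm T)\bm e_1,\qquad\bm y=\Delta^5p(\bm T)\bm e_1 .
\]
The vectors $\bm x,\bm y$ are fixed combinations of $\bm e_1,\bm e_2,\bm e_3$. Also $g(\bm T)\bm x-\bm y=\Delta^5\varphi(\bm T)\chi(\bm T)\bm e_1$, which proves Equation~\ref{eq:fit}. The value $\varphi(\lambda)$ is the divided difference of $\psi$ at the five roots and $\lambda$. Therefore $|\varphi|\le\max|\psi^{(5)}|/5!=O(1)$ and $|\varphi'|\le\max|\psi^{(6)}|/6!=O(1)$.

Since $\deg g\ge3$, the six functions $1,\lambda,\lambda^2,g,\lambda g,\lambda^2g$ are linearly independent. Being analytic, they remain independent on $\mathcal O$. Fix six points of $\mathcal O$ at which their evaluation matrix is nonsingular. These points depend only on $g$. At one of them, which we call $\mu_0$, we have $|\psi(\mu_0)|=\Omega(1)$. Since $|\chi(\mu_0)|\le32$, also $|\varphi(\mu_0)|=\Omega(1)$.

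\medskip\noindent{\em Case 2: $g=p/q$ has degree exactly two.}
Here we encode $\bm v$ in the degrees. Add two pairs of indices, $1,2$ and $1',2'$, each joined by an entry $1$. For each column $j$ add two indices $(j,1)$ and $(j,-1)$, both joined to each row index $i$ by $W_{ij}$. Index $(j,v_j)$ has $\delta=\Delta$ and is joined to $2$ by $v_j$. Index $(j,-v_j)$ has $\delta=\Delta+1$ and is joined to $2'$ by $v_j$. Put
\[
\bm s=\sum_jv_j\bm e_{(j,v_j)},\qquad\bm s'=\sum_jv_j\bm e_{(j,-v_j)},\qquad\vartheta=\sqrt{\Delta/(\Delta+1)} .
\]
The difference $\bm o=\bm s-\bm s'=\sum_j(\bm e_{(j,1)}-\bm e_{(j,-1)})$ does not depend on $\bm v$. The matrix $\Delta\bm T$ maps
\begin{gather*}
\bm e_1\mapsto\bm e_2,\qquad\bm e_2\mapsto\bm e_1+\bm s,\qquad\bm s\mapsto k\bm e_2+\bm W\bm v,\\
\bm e_{1'}\mapsto\bm e_{2'},\qquad\bm e_{2'}\mapsto\bm e_{1'}+\vartheta\bm s',\qquad\bm s'\mapsto\vartheta(k\bm e_{2'}+\bm W\bm v),\\
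\bm W\bm v\mapsto\sigma(\bm s+\vartheta\bm s')+\tau\bm e_t .
\end{gather*}

Call a vector {\em removable} if, for all $\bm u,\bm v$, it equals $p(\bm T)\bm x'-q(\bm T)\bm y'$, where $\bm x',\bm y'$ are fixed vectors of norm $\Delta^{O(1)}$ supported on $\{1,2,1',2'\}$. As $p$ and $q$ are coprime, the map $(f_1,f_2)\mapsto pf_1-qf_2$ is a bijection from pairs of polynomials of degree at most one to polynomials of degree at most three. So $f(\bm T)\bm e_1$ and $f(\bm T)\bm e_{1'}$ are removable for every fixed $f$ of degree at most three with coefficients of size $\Delta^{O(1)}$. This covers the seven vectors $\bm e_1,\bm e_2,\bm s,\bm e_{1'},\bm e_{2'},\bm s',\bm W\bm v$.

Now $\Delta\bm T\bm o=k\bm e_2-\vartheta k\bm e_{2'}+(1-\vartheta)\bm W\bm v$. It follows that $\bm o$, $\bm T\bm o$ and $\bm T^2\bm o-(1-\vartheta)\Delta^{-2}\tau\bm e_t$ are removable. If $p_2\ne0$, start from $\bm x=\Delta^2\bm o/((1-\vartheta)p_2)$ and $\bm y=\bm 0$. Otherwise start from $\bm x=\bm 0$ and $\bm y=-\Delta^2\bm o/((1-\vartheta)q_2)$. Note that $1/(1-\vartheta)=O(\Delta)$. In both cases $p(\bm T)\bm x-q(\bm T)\bm y$ equals $\tau\bm e_t$ plus a removable vector. Subtracting the corresponding $\bm x',\bm y'$ from $\bm x,\bm y$ leaves exactly $\tau\bm e_t$. Multiplying by $q(\bm T)^{-1}$ gives Equation~\ref{eq:fit} with $\varphi=1/q$. Any fixed $\mu_0\in\mathcal O$ will do.
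\end{proof}

\begin{theorem}
\label{thm:encode}
For every hard problem there is a constant $C$ with the following property. Given $\bm W$, $a$ and $\Delta$, one can construct in time $\Delta^{O(1)}$ a family of graphs $G(\bm u,\bm v)$ on $n=\Theta(a\Delta)$ common nodes, and fixed data $\bm X\in\mathbb Z^{n\times2}$, $\bm b\in\mathbb Z^n$ of magnitude $n^{O(1)}$, such that:
\begin{enumerate}
\item Changing an entry of $\bm u$ or $\bm v$ takes $O(a^2)$ edge updates. For an entry of $\bm u$, these updates do not depend on $\bm v$.
\item If $\beta\le1/C$ and $1\le\rho\le n$, every $\rho$-approximate solution $\bm w$ on $G(\bm u,\bm v)$ satisfies
\[
|w_2-\tau|\le C\rho\beta|\tau|+1/4 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:template} to the templates of Lemma~\ref{lem:fit}. The first property follows from their description.

Let $\bm T_0$ be the operator for $\bm u=\bm 0$, so that $\|\bm T-\bm T_0\|=\beta$. The first star carries orthonormal eigenvectors $\bm f_\pm$ of $\bm T_0$ with eigenvalues $\pm\mu$, and $\bm e_t=(\bm f_++\bm f_-)/\sqrt2$. For a function $\phi$ with Lipschitz constant $O(1)$, expanding $\bm f_\pm$ in eigenvectors of $\bm T$ gives
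\[
\|\phi(\bm T)\bm f_\pm-\phi(\pm\mu)\bm f_\pm\|=O(\|(\bm T\mp\mu\bm I)\bm f_\pm\|)=O(\beta).
\]
Apply this to $g$ and to $\varphi$. The fixed vector
\[
\bm z=\frac1{\sqrt2}\left(\frac{\varphi(\mu)}{g(\mu)}\bm f_++\frac{\varphi(-\mu)}{g(-\mu)}\bm f_-\right)
\]
then satisfies $\|g(\bm T)\bm z-\varphi(\bm T)\bm e_t\|=O(\beta)$. If $C$ is large and $\beta\le1/C$, it also satisfies $\|g(\bm T)\bm z\|=\Omega(1)$.

Let $\bm f$ be a unit eigenvector of the second star with eigenvalue $\mu$, and let $K=(1+\|\bm x\|\max|g|)/|g(\mu)|$. Define
\[
\bm X_0=[\,\bm x+K\bm f,\;-\bm z\,],\qquad\bm b_0=\bm y+Kg(\mu)\bm f,\qquad\bm w^\circ=(1,\tau).
\]
By Equation~\ref{eq:fit},
\[
\|g(\bm T)\bm X_0\bm w^\circ-\bm b_0\|=|\tau|\,\|\varphi(\bm T)\bm e_t-g(\bm T)\bm z\|=O(\beta|\tau|).
\]
For any $\bm w$, the part of $g(\bm T)\bm X_0\bm w$ on the second star has norm $K|g(\mu)w_1|$. The remaining part has norm at least $|w_2|\|g(\bm T)\bm z\|-|w_1|\|g(\bm T)\bm x\|$. The sum of these two bounds is $\Omega(\|\bm w\|)$. So the smallest singular value of $g(\bm T)\bm X_0$ is $\Omega(1)$.

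For $\Sym(g)$, obtain $[\bm X,\bm b]$ by rounding $n^5\bm J[\bm X_0,\bm b_0]$ to integers. For $\Mean(g)$, round $n^5\bm D^{-1/2}\bm J[\bm X_0,\bm b_0]$ instead. This matrix is also fixed, because $\deg g\ge3$ and only the padding nodes change their degrees. Since $\bm D^{1/2}g(\bm P)=g(\bm N)\bm D^{1/2}$, in both cases
\begin{equation}
\label{eq:perturb}
n^{-5}\loss(\bm w)=\|(\bm Jg(\bm T)\bm X_0+\bm E)\bm w-(\bm J\bm b_0+\bm e)\|,\qquad\|\bm E\|,\|\bm e\|=O(n^{-4}).
\end{equation}
We have $|\tau|\le a^2rk\le n^2$. So a $\rho$-approximate solution satisfies
\[
\|\bm w-\bm w^\circ\|=O\big(n^{-5}(\loss(\bm w)+\loss(\bm w^\circ))\big)=O(\rho\beta|\tau|)+O(\rho/n^2),
\]
which gives the second property.

For the construction time, only the choice of $(p,q)$ in Case~1 needs care. By (F3), we can compute a rational polynomial $\tilde g$ of degree $O(\log\Delta)$ that is within $\Delta^{-20}$ of $g$, together with its first six derivatives. Solve $q\tilde g\equiv p\pmod\chi$ in exact arithmetic, and use $\psi=q\tilde g-p$. The bounds on $\varphi$ are unchanged. Equation~\ref{eq:fit} acquires an error of norm $O(\Delta^{-15})$. As $n=O(\Delta^2)$, this is smaller than the rounding errors in Equation~\ref{eq:perturb}.
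\end{proof}

\subsection{An unconditional lower bound}

In the cell-probe model, only accesses to memory cells are charged. A lower bound in this model applies to the word RAM.

\begin{theorem}
\label{thm:cell}
For every hard problem, maintaining an $n^{0.49}$-approximate solution with $d=2$ requires amortized time $\tup=\Omega(\log n/\log\log n)$ in the cell-probe model with $O(\log n)$-bit cells, even with unlimited preprocessing.
\end{theorem}
\begin{proof}
{\em The matrix.} For $\bm C\in\{0,1\}^{k^2\times k}$ and $\bm x\in\{0,1\}^k$, let $\bm c(\bm x)$ be the vector with entries $(-1)^{(\bm C\bm x)_i}$. By Hoeffding's inequality and a union bound over the nonzero differences modulo $2$, a random $\bm C$ satisfies, with positive probability,
\[
|\bm c(\bm x)^*\bm c(\bm x')|\le2k^{3/2}\quad\text{for all }\bm x\ne\bm x' .
\]
Fix such a matrix. Let $\bm f\in[-1,1]^{k^2}$ and $\gamma\ge2k^{-1/4}$, and suppose that $s\ge1$ vectors $\bm x$ have $\bm f^*\bm c(\bm x)\ge\gamma k^2$. Summing over them and applying Cauchy--Schwarz gives $\gamma^2\le1/s+2/\sqrt k$. Hence
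\begin{equation}
\label{eq:list}
s\le\sqrt k .
\end{equation}

For each pair of columns $j<j'$ of $\bm C$, append as many rows $(\bm e_j-\bm e_{j'})^*$ as their inner product. Then append rows $\bm e_j^*$ to make the column lengths equal. This gives $\bm W$ with $a=1$ and $r=O(k^4)$. Apply Theorem~\ref{thm:encode} with $\Delta=k^5$, so that $n=\Theta(k^5)$.

Suppose that $\bm v=2\bm x-\bm 1$. A {\em query} $i\le k^2$ sets $\bm u=\bm e_i$, reads $w_2$, and resets $\bm u$ to zero. It consists of $O(1)$ updates. Since $\rho\beta|\tau|\le n^{0.49}k/\Delta=o(1)$, rounding $w_2$ gives $\tau$, and hence $c(\bm x)_i$, with probability at least $2/3$.

{\em One cheap query.} Assume $\tup\le\log k$, as otherwise we are done. Perform $n^2$ rounds. Each round draws a uniform $\bm x$, sets $\bm v=2\bm x-\bm 1$, and makes $k$ uniform queries. Some round has expected cost $O(k\tup)$, and some query in this round has expected cost $O(\tup)$. Let $i$ be the index asked by this query, and let $f_i\in\{\pm1\}$ be its answer.

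Replace $f_i$ by $0$ if the round has written more than $C'k\tup$ cells before the query, or if the query makes more than $C'\tup$ probes. For a large constant $C'$, Markov's inequality gives $\E f_i\,c(\bm x)_i\ge1/4$. Fix all random choices other than $\bm x$ and $i$ so that this remains true. The memory at the start of the round is now fixed, and $\bm f=(f_i)_i$ is a function of $\bm x$. At least $2^k/7$ vectors $\bm x$ satisfy $\bm f^*\bm c(\bm x)\ge k^2/8$. Call them {\em good}.

{\em Cell sampling.} For a good $\bm x$, store the cells written in the round before the query in a static dictionary with constant lookup time~\cite{FKS}. It has $S=\Theta(k\tup)$ cells. Each $f_i$ can be computed from the fixed memory and $\ell=O(\tup)$ probes to the dictionary. Add dummy probes so that each $i$ uses exactly $\ell$ distinct cells.

Sample a uniform set of $S'=\Theta(k/\log k)$ dictionary cells, few enough that their addresses and contents fit in $k/2$ bits. Let $f'_i=f_i$ if all probes for $i$ fall in the sample, and $f'_i=0$ otherwise. The first alternative has the same probability for every $i$, namely
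\[
\pi\ge\big((S'-\ell)/S\big)^\ell=(\log k)^{-O(\tup)} .
\]
So some sample gives $\bm f'^*\bm c(\bm x)\ge\pi k^2/8$. The vector $\bm f'$ is determined by the $k/2$ bits. If $\pi/8\ge2k^{-1/4}$, Equation~\ref{eq:list} allows at most $2^{k/2}\sqrt k$ good vectors, which is a contradiction. Thus $\pi<16k^{-1/4}$, and $\tup=\Omega(\log k/\log\log k)$.
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
Let $g$ be any filter. On a word RAM, a $(1+\epsilon)$-approximate solution of $\Sym(g)$ can be maintained in constant expected update time, for all constant $d$ and $\epsilon$, if and only if $\deg g\le1$. The same holds for $\Mean(g)$ if and only if $\deg g\le2$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:cell}.
\end{proof}

\subsection{A reduction from online matrix multiplication}

The previous proof made the columns orthogonal by adding polynomially many rows. For a nearly linear lower bound, we must do so with nearly linearly many rows and small entries.

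\begin{lemma}
\label{lem:complete}
Let $k\ge4$ be a power of two and $1\le\kappa\le k$. Let $\bm C$ be a $k\times k$ integer matrix with entries in $[-\kappa,\kappa]$ and $\|\bm C\|\le\kappa\sqrt k$. In expected polynomial time, one can append $O(k\log^2k)$ integer rows with entries of magnitude $(\kappa\log k)^{O(1)}$ so that the resulting matrix satisfies $\bm W^*\bm W=\sigma\bm I$ with $\sigma\ge1$.
\end{lemma}
\begin{proof}
On vectors indexed by bit strings, the {\em Hadamard step} for a bit applies $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to that bit. These matrices are symmetric, commute, and square to $2\bm I$. A product of steps for distinct bits has entries in $\{0,\pm1\}$.

Choose an integer $e$ with $2^e=\Theta(\kappa^2+\log^2k)$, with a sufficiently large constant. We proceed in stages $\ell=k/2,k/4,\dots,1$. Before stage $\ell$, the Gram matrix of the columns will be a diagonal matrix plus a matrix $\bm E$ that is block diagonal, with blocks of size $2\ell$, and has $\|\bm E\|\le2^{e-1}k$. Initially $\bm E=\bm C^*\bm C$.

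{\em The target of a stage.} Split each of the $b=k/(2\ell)$ blocks into a left and a right half. Let $\bm G$ be the negative of the submatrix of $\bm E$ with left rows and right columns. It is an integer matrix of order $k/2$ with $b$ diagonal blocks of size $\ell$. We will add $\bm G$ to this part of the Gram matrix. An index of $\bm G$ consists of $\log_2b$ {\em outer} bits, which name the block, and $\log_2\ell$ {\em inner} bits.

{\em A digit expansion.} Let $\bm F_1,\dots,\bm F_S$ be the following sequence: $\log_2b$ copies of $2\bm I$, then the Hadamard steps for the inner bits, then $e$ copies of $2\bm I$. Thus $S=O(\log k)$. Let $\bm\Xi$ be a diagonal matrix of random signs, and put $\bm R_s=\bm\Xi\bm F_1\cdots\bm F_s$ for $0\le s\le S$. If $\bm H$ is the product of the inner steps, then
\[
\bm Y_S:=\bm R_S^{-1}\bm G=\frac{\bm H\bm\Xi\bm G}{2^{e-1}k}.
\]
This matrix has norm at most $\sqrt\ell$. Each entry is a combination of random signs whose coefficient vector has norm at most $1$. By Hoeffding's inequality, all entries are $O(\sqrt{\log k})$ with probability at least $1/2$. We redraw $\bm\Xi$ until this holds.

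For $s=S,\dots,1$, round the entries of $\bm Y_s$ independently and without bias to adjacent integers. Call the result $\bm U_s$, and set
\[
\bm Y_{s-1}=\bm F_s(\bm Y_s-\bm U_s).
\]
All these matrices are block diagonal. By (F2), redrawing each block if necessary, we ensure $\|\bm Y_s-\bm U_s\|=O(\sqrt\ell)$. Then $\bm Y_{s-1}$ has entries in $[-2,2]$ and norm $O(\sqrt\ell)$. Put $\bm U_0=\bm Y_0$. Since $\bm R_s\bm Y_s=\bm R_s\bm U_s+\bm R_{s-1}\bm Y_{s-1}$, we obtain
\[
\bm G=\sum_{s=0}^S\bm R_s\bm U_s .
\]
As $\bm R_0=\bm\Xi$, this identity shows that $\bm U_0$ is an integer matrix too. Every $\bm U_s$ has entries $O(\sqrt{\log k})$ and norm $O(\sqrt\ell)$, with absolute constants.

{\em The new rows.} Let $\nu_s=\min(2^s,b)$. Let $\bm Z_s$ be the product of the Hadamard steps for $\log_2\nu_s$ outer bits, so that $\bm Z_s^*\bm Z_s=\nu_s\bm I$. For each $s=0,\dots,S$, append the $k/2$ rows
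\[
\big[\;\bm Z_s\bm R_s^*/\nu_s\;\big|\;\bm Z_s\bm U_s\;\big],
\]
with the first part in the left columns and the second part in the right columns. The matrix $\bm R_s/\nu_s$ is block diagonal, with integer entries of magnitude at most $2^e$. Multiplying a block diagonal matrix by $\bm Z_s$ only copies its entries, with signs. So the new entries are integers of the required size.

These rows add a multiple of $\bm I$ to the left-left part of the Gram matrix. They add $\bm R_s\bm U_s$ to the left-right part, and $\nu_s\bm U_s^*\bm U_s$ to the right-right part. The last matrix has diagonal blocks of size $\ell$ and norm $O(b\ell)=O(k)$.

After all $S+1$ groups of rows are added, the left-right part is zero. The new $\bm E$ consists of the diagonal $\ell\times\ell$ blocks of the old one, whose norm is no larger, plus a matrix of norm $O(kS)$. Over all stages,
\[
\|\bm E\|\le\kappa^2k+O\big(k\log k\,(\log k+e)\big)\le2^{e-1}k,
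\]
so the invariant holds.

{\em Equal lengths.} After the last stage the Gram matrix is diagonal. Its largest entry $\sigma$ is positive and at most $k(\kappa\log k)^{O(1)}$. Using Lagrange's four-square theorem, write the deficit of column $j$ as
\[
\sum_{0\le s<\log_2k}2^sx_{sj}+k\sum_{i=1}^4y_{ij}^2,\qquad x_{sj}\in\{0,1\}.
\]
Let $\bm H_s$ be a product of $s$ distinct Hadamard steps of order $k$. Append $\bm H_s\operatorname{diag}(x_{sj})_j$ for each $s$, and $\bm H_{\log_2k}\operatorname{diag}(y_{ij})_j$ for each $i$. The Gram matrix becomes $\sigma\bm I$, and $|y_{ij}|\le\sqrt{\sigma/k}$.
\end{proof}

\begin{theorem}
\label{thm:omv}
Suppose that for some hard problem with $d=2$, an $n^{0.49}$-approximate solution can be maintained in amortized time $\tup(n)$ after polynomial preprocessing. Then any $\bm C\in\{0,1\}^{k\times k}$ can be preprocessed in polynomial time so that, for $k$ pairs $\bm u,\bm v\in\{0,1\}^k$ given online, all the integers $\bm u^*\bm C\bm v$ are computed with probability at least $2/3$ in total time $\tilde O(k^2\tup(n))$, where $n=\tilde O(k)$. In particular, under the OMv conjecture, $\tup(n)$ is not $O(n^{1-c})$ for any $c>0$.
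\end{theorem}
\begin{proof}
We may assume that $k$ is a large power of two. By the Chinese remainder theorem, it suffices to compute each answer modulo every prime $\pi=O(\log k)$. Fix such a prime. To {\em center} a zero-one matrix or vector, replace each entry $1$ by $1-\pi$, independently with probability $1/\pi$. The entries then have mean zero and keep their residues.

Let $\bm C'$ be a centered copy of $\bm C$, redrawn until $\|\bm C'\|=O(\pi\sqrt k)$, which is possible by (F2). Apply Lemma~\ref{lem:complete} to
\[
\begin{pmatrix}\bm C'&\bm C'\\\bm I&\bm 0\end{pmatrix}
\]
to obtain $\bm W$. Then apply Theorem~\ref{thm:encode} with a sufficiently large $a=(\log k)^{O(1)}$ and with $\Delta=\tilde O(k)$.

Given $\bm u$ and $\bm v$, let $\bm u'$ be a centered copy of $\bm u$. Since $\|\bm C'\bm v\|=O(\pi k)$, Hoeffding's inequality gives $|\bm u'^*\bm C'\bm v|=O(k\log^3k)$ with probability $1-k^{-3}$. For $\bm z\in\{-a,\dots,a\}^k$, the inputs $(\bm u',\bm z,\bm 0)$ and $(\bm 1,2\bm v-\bm 1)$ yield
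\[
\tau=2\bm u'^*\bm C'\bm v+\sum_iz_i .
\]
We only use odd values of $\sum_iz_i$, so $|\tau|\ge1$. As $\beta=\tilde O(k^{-1/2})$, we have $n^{0.49}\beta=o(1)$. Theorem~\ref{thm:encode} then shows that $w_2$ has the sign of $\tau$. Binary search on $\sum_iz_i$ finds $\bm u'^*\bm C'\bm v$ with $O(\log k)$ sign tests, and this value is congruent to $\bm u^*\bm C\bm v$ modulo $\pi$. Each test takes $\tilde O(k)$ edge updates.

Run $O(\log k)$ independent copies of the algorithm, and decide each sign by majority. Consider the update sequence obtained when all signs are decided correctly. It does not depend on the random choices of the copies. By Chernoff and union bounds, the reduction follows this sequence with high probability. The sequence has $\tilde O(k^2)$ updates, and $n^2=\tilde O(k^2)$, so its expected cost is $\tilde O(k^2\tup(n))$. We stop if the preprocessing or the updates exceed their expected bounds by a large constant factor. The last statement follows from the result of~\cite{HKNS} quoted in Section~\ref{sec:relatedwork}.
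\end{proof}

\section{Discussion}
\label{sec:discussion}

\begin{itemize}
\item {\em Approximation is needed for PageRank.} Let $g(\lambda)=\alpha/(1-(1-\alpha)\lambda)$ with $0<\alpha<1$, and let $\lambda_0=1/(1-\alpha)$. Take the template of Case~1 of Lemma~\ref{lem:fit}, with any $\Lambda$. The function $(\chi(\lambda_0)-\chi)g$ is a polynomial of degree four, and $\bm T^j\bm e_1$ vanishes at $t$ for $j\le4$. So Equation~\ref{eq:chi} gives
\[
\chi(\lambda_0)\,\bm e_t^*g(\bm T)\bm e_1=\tau\Delta^{-5}\,\bm e_t^*g(\bm T)\bm e_t .
\]
Both $\chi(\lambda_0)$ and the values of $g$ lie between positive constants. With the single feature $\bm e_1$ and measured values $\bm e_t$, scaled by a large polynomial, the optimal coefficient is therefore $\Theta(\Delta^{-5})\cdot\tau$. A $(1+n^{-11})$-approximate solution is within $O(n^{-5.5})$ of it and reveals the sign of $\tau$. Hence the reduction of Theorem~\ref{thm:omv} also applies to exact and high-accuracy PageRank regression.

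\item {\em Regularization makes every filter easy.} Our hard instances have an optimal loss far below $\|\bm b\|$. Suppose that we add $\nu\|\bm X\bm w\|^2$ to the squared loss of $\Sym(g)$, for a constant $\nu>0$. The form
\[
F(\bm w,s)=\|g(\bm N)\bm X\bm w+s\bm b\|^2+\nu\|\bm X\bm w\|^2
\]
is $\Omega(\|\bm X\bm w\|^2+s^2\|\bm b\|^2)$. Apply Theorem~\ref{thm:form} to $\bm R=[\bm X,\bm b]$ with polynomial approximations of $g^2+\nu$ and of $g$. Blocks of the two resulting matrices, together with $\|\bm b\|^2$, approximate $F$ to any constant relative error. By Lemma~\ref{lem:solve}, the regularized problem has constant update time for every filter.

\item {\em Other update operations.} If $n$ bounds the number of nodes, we can represent an absent node by an isolated node with zero data. Inserting or deleting an isolated node then changes one row of $\bm V$ and $\bm Z$. So Theorem~\ref{thm:upper} also covers nodes that are inserted or deleted with a constant number of edges, as in~\cite{C2}. For $\Sym(g)$, it covers changes to the features and the measured value of any node for the same reason.
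\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

We classified the analytic propagation embeddings that admit dynamic regression in constant update time. They are given by the rational filters of degree at most one under symmetric normalization, and of degree at most two under mean aggregation with the degree-weighted loss. Every other filter needs time $\Omega(\log n/\log\log n)$. It needs nearly linear time unless online vector-matrix-vector multiplication over the integers is truly subcubic. Our algorithm assumes an update sequence that is independent of its random choices. Adaptive update sequences, and mean aggregation with the unweighted loss, remain open.

\end{document}
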